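# Optimal Diversity for Energy Aggregation: Sharp Recovery Rates under Weak, Bounded Disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the infinite ensemble of thermostatically controlled loads studied by Métivier, Luchnikov and Chertkov. The loads start synchronized, heat and cool at constant speed, switch at a finite Poisson rate $r$ outside the comfort zone, and differ in their cycle time $\tau$. Those authors compared four distributions of $\tau$ in a one-mode approximation. We optimize over all distributions on $[\tau_0-\Delta,\tau_0+\Delta]$, in the full model. Under any fixed compactly supported distribution, the consumption relaxes at exactly the exponential rate of the slowest device, and the best switching rate is $1.938\ldots/\tau_{\max}$. A distribution tuned to the required tolerance can do better. Sending first the tolerance and then $\Delta/\tau_0$ to zero, we find the optimal recovery rate for every $r$, with matching upper and lower bounds. For $r\tau_0\ge1.92$ it equals $\min\{r,\gamma+G\}+o(G)$, where $\gamma$ is the damping of the leading mode and the gain $G$ is determined by the Lieb–Liniger integral equation. At fixed $r$, the quantity $G$ has order $\Delta\log(1/\Delta)$.

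## I. INTRODUCTION

Thermostatically controlled loads, such as air conditioners, can be pooled by an aggregator to supply demand response. A period of service leaves the loads synchronized, and their total consumption then oscillates. The ensemble is ready for its next use only when this oscillation has died out.

Two remedies need no feedback. One is randomization: each switch is delayed by an exponential time with a broadcast rate $r$ [2]. The other is diversity of the cycle times $\tau$. Métivier, Luchnikov and Chertkov [1] studied both in a solvable model. They placed the fastest recovery at $r_c\simeq1.114/\tau$, where two roots of the spectral equation merge. They also compared four disorder probability distributions (DPDs), keeping the leading mode and linearizing it in $\tau$. The Gaussian came out best, within the time window of that approximation. The uniform law, their only example with bounded support, gained just a factor $1/t$. This leaves open how much diversity can achieve, and with which DPD.

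Later work on this model accelerates recovery by feedback on the measured consumption [3], a resource we do not use. A single load is a one-dimensional zigzag process. The spectral theory in [4] treats switching rates that grow at infinity, whereas the boundedness of $r$ matters here. Optimal jump rates in a related periodic model are studied in [5]. These works do not optimize over disorder.

Without damping, and with one linearized mode, choosing a DPD is the classical problem of designing a window with small sidelobes [6,7]. A recent undamped variant with a mean-energy constraint is [8]. We solve the damped problem, with positive weights and all modes retained, in the limit of weak disorder. The answer involves the equation of Love [9] and of Lieb and Liniger [10], reviewed in [11]. We know of no earlier appearance of that equation in this problem.

### A. Main results

There are two messages.

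1. A fixed bounded DPD never improves the final exponential rate over that of its slowest device.
2. A DPD chosen for a given tolerance can improve the recovery rate. Below the ceiling $r$, diversity and randomization together give more than the sum of their separate effects.

Let $m(t,\tau)$ be the fraction of devices of cycle time $\tau$ that are on, minus $1/2$. A DPD is a probability measure $g$, and $\overline m_g(t)=\int m(t,\tau)\,dg(\tau)$. Throughout, $0<r<\infty$. The spectral equation of [1] for the modes visible in the consumption is

$$
re^{\lambda\tau/2}=2\lambda-r. \tag{1}
$$

Write $\lambda_0(\tau)$ for its root with $0<\operatorname{Im}\lambda<2\pi/\tau$, which exists when $r\tau\ge1.8$. Let $\beta_*=0.4845\ldots$ be the positive solution of

$$
\beta\sqrt{e^{4\beta}-1}=\arccos e^{-2\beta}. \tag{2}
$$

**Theorem 1 (fixed DPD).** *Let $g$ have compact support in $(0,\infty)$, with largest point $\tau_+$. Then*

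$$
-\limsup_{t\to\infty}\frac{\log|\overline m_g(t)|}{t}=\mu(\tau_+),\qquad
\mu(\tau)\doteq\begin{cases}r,&r\tau\le4\beta_*,\\ \operatorname{Re}\lambda_0(\tau),&r\tau>4\beta_*.\end{cases} \tag{3}
$$

*As a function of $r$, this rate has its unique maximum at $r=4\beta_*/\tau_+=1.938\ldots/\tau_+$.*

Even for identical devices this corrects the optimum in [1]. The consumption contains a term $e^{-rt}$ that is not among the modes (1). The true rate at $r_c$ is therefore $r_c$, and the optimal rate is about $1.74$ times larger.

Now let the aggregator choose any DPD on $[\tau_0-\Delta,\tau_0+\Delta]$. Define

$$
E(T)=\inf_g\sup_{t\ge T}|\overline m_g(t)|,\qquad
\Gamma_-=\liminf_{T\to\infty}\frac{-\log E(T)}T,\qquad
\Gamma_+=\limsup_{T\to\infty}\frac{-\log E(T)}T. \tag{4}
$$

As $\epsilon\to0$, the shortest time after which the consumption stays within $\epsilon$ of equilibrium lies asymptotically between $\Gamma_+^{-1}\log(1/\epsilon)$ and $\Gamma_-^{-1}\log(1/\epsilon)$.

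For $c>0$, let $\rho_c$ solve the Love–Lieb–Liniger equation

$$
\rho_c(y)-\frac1\pi\int_{-1}^1\frac{2c\,\rho_c(y')}{4c^2+(y-y')^2}\,dy'=\frac1\pi,\qquad |y|\le1, \tag{5}
$$

and put

$$
\Phi(c)=\frac12\int_{-1}^1\log\Big(1+\frac{4c^2}{y^2}\Big)\rho_c(y)\,dy.
$$

The damping, the half-width of the available frequencies, and the gain are

$$
\gamma=\operatorname{Re}\lambda_0(\tau_0),\qquad
W=\Delta\,|\operatorname{Im}\lambda_0'(\tau_0)|,\qquad
G=W\,\Phi(\gamma/W). \tag{6}
$$

**Theorem 2 (optimal DPD).** *As $\Delta/\tau_0\to0$, uniformly in $1.92\le r\tau_0<\infty$,*

$$
\boxed{\ \Gamma_\pm=\min\{r,\ \gamma+G\}+o(G).\ } \tag{7}
$$

*If $r\tau_0\le1.92$ and $\Delta\le\tau_0/200$, then $\Gamma_\pm=r$. The function $\Phi$ satisfies*

$$
\Phi>1,\qquad \Phi(0+)=1,\qquad \Phi(c)=\big(1+O(1/c)\big)\tfrac2\pi\log(2ec)\quad(c\to\infty). \tag{8}
$$

The number $1.92$ is only a convenient value below $4\beta_*$. The limit $\Phi(0+)=1$ recovers the classical exponent $W$ of the Dolph and Kaiser windows. The inequality $\Phi>1$ is the second message above.

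In the weak-control regime $r\tau_0\gg1$ of [1],

$$
\gamma\simeq\frac{16\pi^2}{r^2\tau_0^3},\qquad W\simeq\frac{2\pi\Delta}{\tau_0^2}.
$$

Every fixed admissible DPD then has rate $(1+o(1))\gamma$. Tuning multiplies this by at least $(1+o(1))(1+r^2\tau_0\Delta/8\pi)$, a factor that can be arbitrarily large.

**Corollary 3 (joint optimum).** *As $\Delta/\tau_0\to0$,*

$$
\tau_0\sup_r\Gamma_\pm=4\beta_*+(C_*+o(1))\frac{\Delta}{\tau_0}\log\frac{\tau_0}{\Delta},\qquad C_*=0.103\ldots
$$

Section II specifies the model. Section III treats identical devices, Section IV proves the three results, and Section V discusses their scope.

## II. FORMULATION OF THE PROBLEM

A device has a temperature $x$ and is either on or off. When on, it cools at speed $u$ and switches off at rate $r$ while $x<x_\downarrow$. When off, it warms at speed $u$ and switches on at rate $r$ while $x>x_\uparrow$. There are no other switches. This is the process described by the Fokker–Planck equations (4)–(5) of [1]. The cycle time is $\tau=2(x_\uparrow-x_\downarrow)/u$.

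As in [1], every device starts in the on state at $x=x_\downarrow$. The ensemble is infinite, so $m(t,\tau)+1/2$ is the probability that one device is on at time $t$. The rate $r$ is constant and common to all devices. A DPD may have atoms, and the DPD in (4) may depend on $T$.

## III. THE HOMOGENEOUS ENSEMBLE

Let $w_0,w_1,\dots$ be the successive switching delays, which are independent exponentials of rate $r$. After a delay $w_j$, a device needs time $w_j$ to return to the comfort zone and time $\tau/2$ to cross it. Hence the switching times are $t_n=w_n+\sum_{j<n}(2w_j+\tau/2)$, and

$$
m(t,\tau)=\tfrac12-\sum_{n\ge0}(-1)^n\,\mathbb P(t_n\le t).
$$

The Laplace transform is therefore

$$
\widehat m(s,\tau)=\frac1s\left[\frac12-\frac r{r+s}\Big(1+\frac{re^{-s\tau/2}}{r+2s}\Big)^{-1}\right]. \tag{9}
$$

Its only poles are $s=-r$ and the points $s=-\lambda$ with $\lambda$ a root of (1). The residue at $-r$ is $-B$, and the residue at $-\lambda$ for a nonreal root is $a$, where

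$$
B(\tau)=\frac1{e^{r\tau/2}-1}>0,\qquad
a=\frac{2r(r-2\lambda)}{\lambda(r-\lambda)\,(4+\tau(r-2\lambda))}\ne0. \tag{10}
$$

The amplitude $a$ agrees with [1].

### A. Features of the roots

Put $\beta=r\tau/4$.

**Lemma 4.**

1. *Every root of (1) has positive real part.*
2. *For $\beta\ge0.45$ the roots are simple and form pairs $\lambda_k,\overline{\lambda_k}$, $k\ge0$, with $2k\pi<\tau\operatorname{Im}\lambda_k/2<(2k+1)\pi$. Their real parts increase strictly to infinity with $k$.*
3. *For $\beta\ge0.48$ the derivatives $\partial_\tau\operatorname{Re}\lambda_0$, $\partial_r\operatorname{Re}\lambda_0$ and $\partial_\tau\operatorname{Im}\lambda_0$ are negative.*
4. *For $\beta<\beta_*$ every root has real part greater than $r$. Moreover $\operatorname{Re}\lambda_0=r$ at $\beta_*$, and $\operatorname{Re}\lambda_0<r$ for $\beta>\beta_*$.*

*Proof.* With $\xi=\lambda\tau/2=v+i\phi$, equation (1) reads $\beta e^\xi=\xi-\beta$. If $v\le0$, then $|\xi-\beta|\ge\beta\ge|\beta e^\xi|$. Equality forces $\xi=0$, which is not a root. This proves part 1.

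We use the usual parametrization of the Lambert function [12]. For $\phi>0$ the equation is equivalent to

$$
\sin\phi>0,\qquad v=\beta+\phi\cot\phi,\qquad
L(\phi)\doteq\log\frac\phi{\sin\phi}-\phi\cot\phi=\beta+\log\beta .
$$

Here $\phi L'=(1-\phi\cot\phi)^2+\phi^2>0$. The function $L$ maps $(0,\pi)$ onto $(-1,\infty)$, and each $(2k\pi,(2k+1)\pi)$ with $k\ge1$ onto $\mathbb R$. A multiple root must be real, and a real root requires $\beta+\log\beta\le-1$. Taking moduli gives

$$
\phi^2=\beta^2e^{2v}-(v-\beta)^2. \tag{11}
$$

The $v$-derivative of the right side is at least $1+\log(2\beta^2)+2\beta$, which is positive for $\beta\ge0.45$. Part 2 follows.

Implicit differentiation gives $\beta\,d\xi/d\beta=\xi/(1+\beta-\xi)$. Put $q=|1+\beta-\xi|^2=1-2(v-\beta)+\beta^2e^{2v}$. By (11),

$$
\beta\frac{dv}{d\beta}=\frac{v(1-\beta)-\beta^2(e^{2v}-1)}q,\qquad
\beta\frac{d\phi}{d\beta}=\frac{(1+\beta)\phi}q. \tag{12}
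$$

The first expression is negative for $\beta\ge1/2$, because $e^{2v}-1>2v$. For $0.48\le\beta\le1/2$ and $k=0$ we have $\phi<\pi/2$, so $v>\beta$. Then $e^{2v}-1>2v(1+\beta)$ gives the same sign. Also

$$
q\ge2+2\beta+2\log\beta>1+\beta\qquad(\beta\ge0.48),
$$

so $\beta\,d\phi/d\beta<\phi$. Since $\lambda=2\xi/\tau$, part 3 follows.

Finally, $\operatorname{Re}\lambda\le r$ means $v\le2\beta$. If $\beta\le1/2$, such a root is nonreal and has $|\phi|\le\beta e^{2\beta}<\pi$. So only the branch $0<\phi<\pi$ matters. Along it, $v-2\beta=\phi\cot\phi-\beta$ is strictly decreasing in $\beta$, and it vanishes exactly when (2) holds. The two sides of (2) change order between $0.484$ and $0.485$. This proves part 4. ∎

### B. Long-time expansion

Let $a_k$ be the amplitude (10) of $\lambda_k$.

**Lemma 5.** *Fix $r$, a compact interval $I\subset(0,\infty)$, and $\Lambda>0$. Suppose that either $K=0$ and all roots have real part greater than $\Lambda$ on $I$, or $\beta\ge0.45$ and $\operatorname{Re}\lambda_K>\Lambda$ on $I$. Then, uniformly for $\tau\in I$ and $t\ge0$,*

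$$
m(t,\tau)=-Be^{-rt}+2\operatorname{Re}\sum_{k<K}a_ke^{-\lambda_kt}+O(e^{-\Lambda t}). \tag{13}
$$

*Proof.* In $\operatorname{Re}s\ge-\Lambda$, formula (9) gives $\widehat m=1/(2s)+O(|s|^{-2})$ at infinity, uniformly on $I$. Subtract the polar parts corresponding to the terms displayed in (13). Then subtract the multiple of $(s+\Lambda+1)^{-1}$ that cancels the remaining $1/s$ term.

The result is holomorphic on the half-plane and uniformly $O(|s|^{-2})$. It is jointly continuous in $(s,\tau)$ by Cauchy's formula. Laplace inversion along $\operatorname{Re}s=-\Lambda$ gives (13). ∎

### C. Sensitivity to the cycle time

Here time is scaled so that $\tau_0=1$.

**Lemma 6.**

1. *Let $n=2k+1$. If $n/r$ is small, then $\lambda_k$ and $a_k$ are holomorphic in a fixed disc about $\tau=1$. As $n/r\to0$ and $\tau\to1$, uniformly in $k$,*
$$
\lambda_k'(\tau)=-2\pi i n\,(1+o(1)),
$$
*and for real $\tau$ also $\operatorname{Re}\lambda_k(\tau)=16\pi^2n^2r^{-2}(1+o(1))$.*
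2. *There is an absolute constant $d>0$ such that, for all $r\ge1.92$, the roots $\lambda_0,\lambda_1$ are holomorphic and uniformly bounded on $|\tau-1|\le d$. There $a_0$ is holomorphic and zero-free, $\operatorname{Im}\lambda_0\ge d$, and $|\lambda_0(\tau)-\lambda_0(\tau')|\asymp|\tau-\tau'|$. Also $W\asymp\Delta$ and $\operatorname{Re}\lambda_1(1)\ge(1+d)\gamma$. All implied constants are absolute.*

*Proof.* The quantity $\chi=\lambda_k/n$ solves

$$
\chi\tau/2=\pi i+n^{-1}\operatorname{Log}(1-2n\chi/r).
$$

For small $n/r$, the contraction principle gives a solution near $2\pi i/\tau$ that is holomorphic in $\tau$. For real $\tau$, its imaginary part identifies it with the root in Lemma 4. The asymptotics follow from

$$
\lambda'=-\frac{\lambda}{\tau+4/(r-2\lambda)},\qquad
\tau\operatorname{Re}\lambda=\log\Big(1-\frac{4\operatorname{Re}\lambda}r+\frac{4|\lambda|^2}{r^2}\Big),
$$

where the second identity is for real $\tau$.

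For part 2, use the compact parameter range $1/r\in[0,1/1.92]$. The roots $\lambda_0,\lambda_1$ at $\tau=1$ are simple and nonreal throughout it. Also $\operatorname{Im}\lambda_0'(1)<0$, by Lemma 4 and part 1. The ratio $\operatorname{Re}\lambda_1(1)/\gamma$ is continuous, exceeds $1$, and tends to $9$ as $r\to\infty$. The implicit function theorem and compactness give the claims. ∎

## IV. THE ENSEMBLE WITH DISORDER

### A. A fixed distribution: proof of Theorem 1

By Lemma 4, $\mu(\tau)$ is the minimum of $r$ and the real parts of all roots, and it is nonincreasing in $\tau$. Lemma 5 with $K=0$ gives $\overline m_g=O(e^{-\Lambda t})$ for every $\Lambda<\mu(\tau_+)$.

Suppose the decay rate exceeded $\mu(\tau_+)$. Then

$$
\int_0^\infty\overline m_g(t)e^{st}\,dt=\int\widehat m(-s,\tau)\,dg(\tau),\qquad \operatorname{Re}s<\mu(\tau_+), \tag{14}
$$

would extend holomorphically to a larger half-plane. If $\mu(\tau_+)=r$, this is impossible: the right side has a pole at $s=r$, because $B>0$.

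Otherwise take a small rectangle centered at $\lambda_0(\tau_+)$. There the right side of (14) is a holomorphic function plus

$$
\int_{[\tau_+-\delta,\tau_+]}\frac{a_0(\tau)\,dg(\tau)}{\lambda_0(\tau)-s},
$$

with $\delta>0$ small. The arc $\lambda_0([\tau_+-\delta,\tau_+])$ is a smooth graph over the real axis and ends at the center. We may thus choose the rectangle so that the complement of the arc in it is connected.

This Cauchy transform would then agree almost everywhere in the rectangle with a holomorphic function. Applying $\partial/\partial\bar s$ in the sense of distributions shows that the image of $a_0\,dg$ under $\lambda_0$ vanishes there. This is a contradiction, since $\lambda_0$ is injective, $a_0\neq0$, and $\tau_+\in\operatorname{supp}g$.

This proves (3). The assertion about the maximum follows from parts 3 and 4 of Lemma 4. ∎

### B. The gain function

Define

$$
p_c(z)=\int_{-1}^1\log\left|\frac{z+2c-iy}{z-iy}\right|\rho_c(y)\,dy .
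$$

This is a Green potential for the half-plane $\operatorname{Re}z>-c$. It is continuous and nonnegative there, and it vanishes on the boundary line and at infinity.

**Lemma 7.** *Equation (5) has a unique continuous solution. It satisfies $\rho_c\ge1/\pi$ and depends continuously on $c$. Moreover $\max_{|y|\le1}p_c(iy)=p_c(0)=\Phi(c)$, and (8) holds. In particular $\Phi(c)\asymp\log(2+c)$.*

*Proof.* The integral operator in (5) is positive, with sup norm $\frac2\pi\arctan\frac1{2c}<1$. Its Neumann series gives the first assertions. It also gives $\pi\rho_c=1+O(1/c)$, and hence the last formula in (8).

The class of nonnegative even functions that are nonincreasing in $|y|$ is preserved by convolution and by restriction to $[-1,1]$. So $\rho_c$ belongs to it, and so does $y\mapsto p_c(iy)$. The maximum is therefore at $0$.

Let $k_s(y)=s/(\pi(s^2+y^2))$ be the transition density of the Cauchy process. Then

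$$
\Phi(c)=\int_0^{2c}\!\int_{-1}^1k_s(y)\,\pi\rho_c(y)\,dy\,ds. \tag{15}
$$

We use Reich's interpretation of (5) as a random walk [13]. Start a Cauchy process at $0$ and inspect it at times $\zeta,\zeta+2c,\zeta+4c,\dots$, where $\zeta$ is independent and uniform on $(0,2c)$. Let $\mathsf N$ count the inspections before the first one that finds the process outside $[-1,1]$. By (15) and the Neumann series, $\Phi(c)=2c\,\mathbb E\mathsf N$.

The true exit time from $[-1,1]$ has mean $1$ [14]. Thus the number of inspections before it has mean $1/(2c)$. The count $\mathsf N$ is at least this number, and is larger with positive probability, because the process can leave and return unseen. Hence $\Phi>1$.

For the limit at zero, fix $b>1$ and put $f(y)=\sqrt{(b^2-y^2)_+}$. Its Poisson extension is

$$
(k_s*f)(y)=\operatorname{Re}\big(\sqrt{z^2+b^2}-z\big),\qquad z=s+iy.
$$

So $f-k_{2c}*f=2c(1+o(1))$ uniformly on $[-1,1]$ as $c\to0$. Restricting the convolution to $[-1,1]$ only increases the left side. Positivity of the Neumann series gives $2c\pi\rho_c\le(1+o(1))f$. By (15), $\limsup_{c\to0}\Phi(c)\le b$. Let $b\downarrow1$. ∎

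### C. Reduction to finitely many modes

Set $\tau_0=1$. Suppose first that $r\le1.92$ and $\Delta\le1/200$. Then $\beta<\beta_*$ throughout the allowed interval. By compactness, Lemma 5 applies with $K=0$ and some $\Lambda>r$. Since $B$ is bounded above and away from zero, $\Gamma_\pm=r$.

It suffices to prove (7) along an arbitrary sequence of parameters with

$$
\Delta\to0,\qquad r\ge1.92,\qquad c\doteq\gamma/W\to c_\infty\in[0,\infty].
$$

If $c_\infty<\infty$, then $\gamma\to0$ and so $r\to\infty$. If $c_\infty=\infty$, then $W=o(G)$ and $G=o(\gamma)$.

Two limits must be kept apart. The symbols $o$, $O$ and $\asymp$ now refer to the parameter sequence and do not involve $T$. For each sufficiently late member of the sequence we let $T\to\infty$. We write $X\lesssim Y$ if $X\le CT^CY$ for large $T$, where $C$ may depend on the parameters but not on $T$, $t$, $g$ or the point considered. We write $X\approx Y$ if both $X\lesssim Y$ and $Y\lesssim X$.

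Put $\tau=1+i\Delta z$ and $\ell_k(z)=\lambda_k(1+i\Delta z)$. The allowed cycle times form the segment $J=\{iy:|y|\le1\}$, and we regard DPDs as measures on $J$. If $c_\infty<\infty$, Lemma 6 gives

$$
\ell_k'(z)=(2k+1)W(1+o(1)) \tag{16}
$$

for bounded $z$, provided $k/r\to0$. In all cases,

$$
\operatorname{Re}\ell_0(iy)=\gamma+o(G),\qquad
\frac d{dy}\operatorname{Im}\ell_0(iy)=W(1+O(\Delta)),\qquad |y|\le1. \tag{17}
$$

The first relation follows from (16) when $c_\infty<\infty$, and from $W=o(G)$ otherwise.

Take $\Lambda=\gamma+3G$. If $c_\infty=\infty$, take $K=1$. Otherwise let $K$ be the least positive integer with $(2K+1)^2\gamma\ge2\Lambda$. In that case $K/r\to0$, and $K$ is bounded if $c_\infty>0$. In both cases Lemma 6 gives $\operatorname{Re}\ell_K>\Lambda$ on $J$. By Lemma 5,

$$
\sup_{t\ge T}|\overline m_g(t)-f_g(t)|\lesssim e^{-\Lambda T},\qquad
f_g(t)\doteq\int\Big[-Be^{-rt}+2\operatorname{Re}\sum_{k<K}a_ke^{-\ell_kt}\Big]dg. \tag{18}
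$$

### D. One test function for both bounds

We construct a meromorphic function whose residues give a good DPD, and whose reciprocal shows that no DPD is better.

Fix $\eta\in[0,1]$ with $c_\infty+\eta>0$. Put $\tilde c=c+\eta$ and $\tilde G=W\Phi(\tilde c)$. By Lemma 7, $\tilde G/G$ has a finite limit, and this limit tends to $1$ as $\eta\to0$.

For fixed $\kappa\in(0,1)$, consider the disc

$$
D=\{z:|z|\le\kappa|z+2\tilde c|\}\subset\{\operatorname{Re}z>-\tilde c\}.
$$

On its boundary, $2\kappa\tilde c/(1+\kappa)\le|z|\le2\kappa\tilde c/(1-\kappa)$. We choose $\kappa$ as follows.

- If $c_\infty<\infty$, take $\kappa$ close to $1$.
- If $c_\infty=\infty$, take $\kappa$ so small that $|\Delta z|<d$ and $|\ell_0(z)-\ell_0(0)|\le\gamma/2$ on $D$. This is possible because $\Delta\tilde c\asymp\gamma=O(1)$.

In both cases $J$ lies in the interior of $D$. By (16) or Lemma 6, $\ell_0$ is injective on $D$ and $\operatorname{Re}\ell_0>-\eta W$ there. The image $\ell_0(D)$ avoids the point $r$, the arcs $\ell_k(J)$ for $1\le k<K$, and all the conjugate arcs.

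Below, $\nu(\kappa)$ denotes a nonnegative quantity that is zero if $c_\infty=\infty$, and otherwise tends to zero as $\kappa\to1$ with $\eta$ fixed.

Define

$$
V(z)=\int_{-1}^1\operatorname{Log}(z+2\tilde c-iy)\,\rho_{\tilde c}(y)\,dy,\qquad
\Theta(y)=\operatorname{Im}\big(\ell_0(iy)+WV(iy)\big).
$$

The function $V$ is holomorphic on $D$. Equations (5) and (17) give

$$
\Theta'=\pi W\tilde\rho,\qquad \tilde\rho=\rho_{\tilde c}+O(\Delta)>0. \tag{19}
$$

For $\alpha\in\{0,\pi/2\}$, let $y_1<\dots<y_N$ be the solutions in $[-1,1]$ of

$$
T\Theta(y)\in\alpha+\pi\mathbb Z.
$$

We call them nodes. This condition is modeled on the Bethe equations of [10]. Set

$$
P_\alpha(z)=\prod_{j=1}^N(z-iy_j),\qquad
\Psi_\alpha(z)=\frac{e^{T(\ell_0(z)+WV(z))}}{P_\alpha(z)}. \tag{20}
$$

**Lemma 8.**

1. *The residues of $\Psi_\alpha$ have a common argument. The sum $Z_\alpha$ of their moduli satisfies $Z_\alpha\gtrsim e^{T(\gamma+\tilde G-o(G))}$.*
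2. *There are numbers $\varsigma_\alpha$ of modulus one such that, everywhere on $J$,*
$$
\sum_\alpha\operatorname{Re}\frac{\varsigma_\alpha}{\Psi_\alpha}\gtrsim e^{-T(\gamma+\tilde G+o(G))}.
$$
3. *On $\partial D$,*
$$
e^{-o(G)T}\lesssim|\Psi_\alpha e^{-T\ell_0}|\lesssim e^{(\nu(\kappa)+o(1))GT}.
$$

*Proof.* By (19), consecutive nodes enclose mass one of the measure $WT\tilde\rho\,dy$. Their spacings therefore lie between two constant multiples of $1/T$. The function $y\mapsto\log|z-iy|$ is monotone on each side of $\operatorname{Im}z$. Comparing its sum over the nodes with its integral costs at most a constant times $\log T$. Hence

$$
|P_\alpha(z)|\approx\exp\Big(WT\int_{-1}^1\log|z-iy|\,\tilde\rho(y)\,dy\Big)
$$

on $\partial D$, and at points of $J$ whose distance from the nodes is at least a constant times $1/T$. The same estimate holds for $|P_\alpha'|$ at the nodes. At all these points, with $P_\alpha'$ replacing $P_\alpha$ at a node,

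$$
\left|\frac{e^{WTV}}{P_\alpha}\right|\approx e^{TU},\qquad
U=Wp_{\tilde c}+O\big(W\Delta\log(2+\tilde c)\big)=Wp_{\tilde c}+o(G). \tag{21}
$$

From one node to the next, the phase of the numerator in (20) advances by $\pi$. The real number $i^{1-N}P_\alpha'(iy_j)$ also changes sign. So all residues have the same argument. Applying (17) and (21) at the node nearest to $0$ proves part 1.

The real functions $\prod_j(y-y_j)$ and $\sin(T\Theta(y)-\alpha)$ have the same simple zeros on $[-1,1]$. Their product therefore has constant sign. With a suitable sign in $\varsigma_\alpha=\pm i^{1-N}e^{i\alpha}$,

$$
\operatorname{Re}\frac{\varsigma_\alpha}{\Psi_\alpha(iy)}=\frac{|\sin(T\Theta(y)-\alpha)|}{|\Psi_\alpha(iy)|}\ge0.
$$

For each $y$, one of the two sines has modulus at least $1/\sqrt2$. For that $\alpha$, the point $y$ is at least $\pi/(4T\max\Theta')$ from the nodes. Now (17), (21) and $Wp_{\tilde c}(iy)\le\tilde G$ prove part 2.

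The lower bound in part 3 follows from (21) and $p_{\tilde c}\ge0$. If $c_\infty=\infty$, then $|z|\asymp\tilde c$ on $\partial D$ and $\int\rho_{\tilde c}=O(1)$. So $Wp_{\tilde c}=O(W)=o(G)$ there. If $c_\infty<\infty$, the limiting discs exhaust the half-plane as $\kappa\to1$, and the maximum of the limiting potential on their boundaries tends to zero. This gives the upper bound. ∎

### E. Distributions attaining the rate

**Case $c_\infty>0$.** Take $\eta=0$ and define the probability measure

$$
g_T=\frac1{Z_0}\sum_j\big|\operatorname{Res}_{iy_j}\Psi_0\big|\,\delta_{iy_j}. \tag{22}
$$

It uses finitely many device types, with cycle times $1-\Delta y_j$.

On $D$ we have $\operatorname{Re}\ell_k\ge\operatorname{Re}\ell_0>0$ for $k<K$. Only $k\ge1$ with $c_\infty<\infty$ needs checking. In that case, with $n=2k+1$, Lemma 6 and (16) give

$$
\frac{\operatorname{Re}(\ell_k-\ell_0)}W=(n-1)\big(\operatorname{Re}z+(n+1)c\big)+o(1)>0.
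$$

Hence $|e^{-\ell_kt}|\le|e^{-\ell_0T}|$ on $\partial D$ for all $t\ge T$. The residue theorem and Lemma 8 yield

$$
\left|\int a_ke^{-\ell_kt}\,dg_T\right|
=\frac1{2\pi Z_0}\left|\oint_{\partial D}\Psi_0\,a_ke^{-\ell_kt}\,dz\right|
\lesssim e^{-T(\gamma+G-\nu(\kappa)G-o(G))}.
$$

Insert this in (18), and let $\kappa\to1$ if $c_\infty<\infty$. We obtain

$$
\Gamma_-\ge\min\{r,\gamma+G\}-o(G). \tag{23}
$$

**Case $c_\infty=0$.** Here $\gamma+G=(1+o(1))W$. We use a known variant of the Kaiser window, the exponential of a semicircle [15]:

$$
dg_T=Z^{-1}e^{WT\sqrt{1-y^2}}\,dy,\qquad Z\gtrsim e^{WT}.
$$

Fix $R>1$. Apply Cauchy's theorem to $e^{WT\sqrt{z^2+1}}a_ke^{-\ell_kt}$ on the half-disc $\operatorname{Re}z\ge0$, $|z|\le R$. This replaces the integral over $J$ by one over the rest of the boundary.

On the two straight pieces, $\sqrt{z^2+1}$ is imaginary. Also $\tau$ is real there, so $\operatorname{Re}\ell_k>0$. On the semicircle,

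$$
\operatorname{Re}\sqrt{z^2+1}\le\operatorname{Re}z+1/R,\qquad
\operatorname{Re}\ell_k\ge(1-o(1))W\operatorname{Re}z.
$$

The second inequality comes from integrating (16) horizontally from the imaginary axis. Thus, for $t\ge T$ and $k<K$,

$$
\left|\int a_ke^{-\ell_kt}\,dg_T\right|\lesssim e^{-WT(1-1/R-o(1))}.
$$

Since $R$ is arbitrary, (23) holds in this case too.

### F. No distribution does better

Let $\gamma_1=\min_J\operatorname{Re}\ell_0$. Then $\gamma_1\le\gamma$ and $\gamma_1=\gamma-o(G)$.

If $r<\gamma_1$, the term $e^{-rt}$ dominates in (18), uniformly in $g$. Then $\Gamma_+\le r=\min\{r,\gamma+G\}$, as required. If $\Gamma_+\le\gamma_1\le r$, there is also nothing to prove. So assume $r\ge\gamma_1$, and take any $\Gamma$ with

$$
\gamma_1<\Gamma<\min\{\Gamma_+,\Lambda\}.
$$

By (18), there are arbitrarily large $T$ and DPDs $g$ with $\sup_{t\ge T}|f_g(t)|\lesssim e^{-\Gamma T}$. Fix a small $\eta>0$ in Section IV D, and put $\delta=\eta W$.

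**Step 1: a transform that is small on a line.** For $\operatorname{Re}s<0$, define

$$
H(s)=\int_0^\infty f_g(T+t)e^{st}\,dt
=\int\left[-\frac{Be^{-rT}}{r-s}+\sum_{k<K}\left(\frac{a_ke^{-\ell_kT}}{\ell_k-s}+\frac{\overline{a_k}\,e^{-\overline{\ell_k}T}}{\overline{\ell_k}-s}\right)\right]dg .
$$

The last expression continues $H$ away from the point $r$, the arcs $\ell_k(J)$ and their conjugates. Remove the pole by setting

$$
F(s)=H(s)\,\frac{r-s}{r+2\delta+s}.
$$

On the line $\operatorname{Re}s=-\delta$ we have $|F|\lesssim e^{-\Gamma T}$. At a fixed positive distance from the arcs, in $\operatorname{Re}s\ge-\delta$, we have $|F|\lesssim e^{-\gamma_1T}$.

Suppose $\Omega\subset\{\operatorname{Re}s>-\delta\}$ is open and its closure avoids the arcs. Suppose $\omega\ge0$ is harmonic on $\Omega$, with boundary values at least $1$ off the line $\operatorname{Re}s=-\delta$. The function $\log|F|-(\Gamma-\gamma_1)T\omega$ is subharmonic and bounded above. Since $\Gamma-\gamma_1\le4G$, the maximum principle gives

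$$
|F(s)|\lesssim e^{-T(\Gamma-4G\omega(s))},\qquad s\in\Omega. \tag{24}
$$

**Step 2: choice of $\omega$.** Put $s_0=\ell_0(0)$ and let

$$
\mathcal G(s,w)=\log\left|\frac{s+\overline w+2\delta}{s-w}\right|
$$

be the Green function of the half-plane $\operatorname{Re}s>-\delta$.

If $c_\infty=\infty$, there are only two arcs. They lie within $O(W)$ of $s_0$ and $\overline{s_0}$, so the corresponding Green functions are at least $\log c-O(1)$ on them. Take

$$
\omega=\frac{2}{\log c}\big(\mathcal G(\cdot,s_0)+\mathcal G(\cdot,\overline{s_0})\big),\qquad \Omega=\{\operatorname{Re}s>-\delta:\ \omega<1\}.
$$

By Lemma 6, the set $\ell_0(\partial D)\cup\{r\}$ is at distance at least a constant times $\gamma$ from $s_0$ and $\overline{s_0}$. Both Green functions are $O(1)$ there, so $\omega=o(1)$ on this set.

If $c_\infty<\infty$, equation (16) gives, for $z\in D$,

$$
\mathcal G(\ell_0(z),s_0)=\log|(z+2\tilde c)/z|+o(1).
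$$

On $J$ this exceeds $M\doteq\frac14\log(1+4(c_\infty+\eta)^2)$. On $\partial D$ it equals $\log(1/\kappa)+o(1)$.

Consider the right half-disc of radius $1$ centered at $-\delta+i\operatorname{Im}s_0$. Since $\operatorname{Im}s_0\to2\pi$, Lemma 4 shows that its closure meets no arc other than $\ell_0(J)$. Let $\Omega$ be the part of it where $\mathcal G(\cdot,s_0)<M$. Let $\omega$ be $\mathcal G(\cdot,s_0)/M$ plus the harmonic measure of the semicircle in the half-disc. That harmonic measure is $o(1)$ on $\ell_0(\partial D)$, which lies within $O(W)$ of the center.

In both cases $\omega\le\nu(\kappa)+o(1)$ on $\ell_0(\partial D)$. So (24) gives

$$
|H(\ell_0(z))|\lesssim e^{-T(\Gamma-4\nu(\kappa)G-o(G))},\qquad z\in\partial D. \tag{25}
$$

**Step 3: positivity of the DPD.** The function $e^{T\ell_0}/(a_0\Psi_\alpha)$ is holomorphic on $D$. Cauchy's formula gives

$$
\int\frac{dg}{\Psi_\alpha}
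=-\frac1{2\pi i}\oint_{\partial D}\frac{e^{T\ell_0(z)}}{a_0(z)\Psi_\alpha(z)}\,H(\ell_0(z))\,\ell_0'(z)\,dz .
$$

Multiply by $\varsigma_\alpha$, sum over $\alpha$, and take real parts. Because $g$ is a probability measure, part 2 of Lemma 8 bounds the left side from below. Part 3 and (25) bound the right side from above. Hence

$$
e^{-T(\gamma+\tilde G+o(G))}\lesssim e^{-T(\Gamma-4\nu(\kappa)G-o(G))}.
$$

Letting $T\to\infty$ gives

$$
\Gamma\le\gamma+\tilde G+4\nu(\kappa)G+o(G).
$$

For small $\eta$ and $\nu(\kappa)$ the right side is below $\Lambda$, so the bound holds for $\Gamma_+$ itself. Now pass to the limit along the parameter sequence, then let $\kappa\to1$ if $c_\infty<\infty$, and finally let $\eta\to0$. The result is $\Gamma_+\le\gamma+G+o(G)$.

**Step 4: the ceiling $r$.** If $c_\infty<\infty$, then $r\to\infty$ and the ceiling plays no role. If $c_\infty=\infty$, then

$$
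|F(r)|=\frac{e^{-rT}}{2(r+\delta)}\int B\,dg\gtrsim e^{-rT}.
$$

Since $\omega(r)=o(1)$, inequality (24) gives $\Gamma_+\le r+o(G)$.

Together with (23) and Lemma 7, this proves Theorem 2. ∎

### G. Joint optimization: proof of Corollary 3

Keep $\tau_0=1$ and put $r_*=4\beta_*$. Uniformly in $r\ge1.92$ we have $G=O(\Delta\log(1/\Delta))$. The function $\min\{r,\gamma\}$ increases strictly up to $r_*$ and decreases strictly afterwards. By Theorem 2, only rates $r\to r_*$ matter for the supremum. For these,

$$
G=\Big(\frac2\pi|\operatorname{Im}\lambda_0'|+o(1)\Big)\Delta\log\frac1\Delta,\qquad
\gamma=r_*-\big(|\partial_r\gamma|+o(1)\big)(r-r_*),
$$

with derivatives evaluated at $r_*$. Balancing the two terms in the minimum in (7) gives the corollary, with

$$
C_*=\frac2\pi\,\frac{|\operatorname{Im}\lambda_0'|}{1+|\partial_r\gamma|}.
$$

At $\beta_*$ we have $v=2\beta_*$ and $\phi=1.1816\ldots$ Formula (12) gives $|\operatorname{Im}\lambda_0'|=0.252\ldots$ and $|\partial_r\gamma|=0.556\ldots$, so $C_*=0.103\ldots$ ∎

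## V. CONCLUSIONS AND PATH FORWARD

For bounded disorder, the smoothness of a fixed DPD has no effect on the final exponential rate. Only its slowest device matters. Diversity improves the rate when it is matched to a tolerance, and for weak disorder the best possible improvement is given by (7). When damping is not negligible, it is attained by the finite portfolios (22), with a number of device types proportional to $T$.

Several questions lie outside these results.

- **Wide or unbounded disorder.** Formula (7) takes $T\to\infty$ before $\Delta/\tau_0\to0$. It does not assert that $\Gamma_-=\Gamma_+$ at fixed $\Delta$. The Gaussian, Lorentzian and Laplace laws of [1] are covered only after truncation.
- **Finite ensembles.** Sampling fluctuations and rounding of the weights in (22) will limit the attainable tolerance.
- **Other observables.** We optimize the total consumption. The corresponding problem for the full temperature distribution is not treated here.
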